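# Deterministic Lower Bounds for Functions That Are Local-Global on Large Substructures

Claude

*Autonomous unpublished manuscript*

## Abstract

A function on a Cartesian product of finite sets, or *hyperstructure*, is *recursively local-global* (RLG) if on each substructure every local maximum is global. Björklund and Sandberg [3] maximize such functions with randomized subexponential algorithms. We require the property only on substructures with at least $N$ vertices, and show that randomization then becomes indispensable. If each factor has at most $k$ elements, every deterministic algorithm needs $\lfloor N/(8k\ln N)\rfloor$ evaluations, even for injective functions. For injective functions on $\{1,\ldots,k\}^d$ with $N\le k^{d/10}$ and $d$ large, we give a randomized algorithm with $kd\cdot2^{O(\sqrt{d\log k})}$ expected evaluations. On the hypercube with $N=2^{d/10}$, the gap is $2^{\Omega(d)}$ against $2^{O(\sqrt d)}$. We obtain no new lower bound for RLG-functions themselves, which are the case $N=4$.

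## 1 Introduction

We study how far the subexponential bounds for local improvement on hyperstructures can be strengthened. Björklund and Sandberg [3] adapt the algorithms of Ludwig [13], Matoušek–Sharir–Welzl [14], and Kalai [10] to RLG-functions, an abstraction of strategy evaluation in games. One could hope to remove the random choices from these algorithms, or to assume the local-global property on fewer substructures.

For injective functions on the hypercube, the property on two-dimensional faces implies it on all faces [6], so dropping the large substructures changes nothing. We drop the small ones. Call a function *$N$-RLG* if local maxima are global on every substructure with at least $N$ vertices. We show that, for injective functions, the randomized bounds survive with an exponentially large $N$, and that in this generality they cannot be derandomized.

Our main result is that every deterministic algorithm needs $\lfloor N/(8k\ln N)\rfloor$ evaluations to maximize injective $N$-RLG functions, where $k$ bounds the sizes of the factors. This is nearly the cost of searching a substructure of size $N$ exhaustively. The table compares it with our randomized bounds. All entries concern injective functions on $\{1,\ldots,k\}^d$, and $n=kd$.

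| Setting | $N$ | Deterministic | Randomized |
|---|---|---|---|
| $k=2$ | $2^{d/10}$ | $\Omega(2^{d/10}/d)$ | $2^{O(\sqrt d)}$ |
| any $k$, large $d$ | $k^{d/10}$ | $\Omega(k^{d/10}/(n\log k))$ | $n\,2^{O(\sqrt{d\log k})}$ |
| fixed $d$ and $0<\varepsilon<1$ | $k^{(1-\varepsilon)d}$ | $\Omega(n^{(1-\varepsilon)d-1}/\log n)$ | $O(n)$ |

One cannot get the lower bound by padding a hard function on $N$ vertices with extra linear coordinates. A square with two local maxima would then lie in a large substructure with two local maxima. The randomized bounds also show that the exempt substructures cannot simply hide an arbitrary local search problem.

Earlier work treats the two ends of the scale. For $N=2^d$ on the hypercube, the randomized complexity is $2^{d/2+o(d)}$ by Aldous [1]. Deterministic local search needs $\Omega(2^d/\sqrt d)$ evaluations [12], so randomization gains only a square root there. For $N=4$, injective functions correspond to acyclic unique sink orientations. With queries revealing the directions of the edges at a vertex, Schurr and Szabó proved an almost quadratic deterministic lower bound [15]. Baligács, Disser, and Mosis recently raised it to $d^{\Omega(\log d)}$, even for randomized algorithms [2]. Hansen and Zwick give the upper bound $e^{\sqrt{(2+o(1))d}}$ [8].

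Our bound exceeds $d^{O(\log d)}$ as soon as the faces of dimension below $r=\omega(\log^2d)$ are exempt. A gap of the size in the first row was known for Gärtner's abstract optimization problems [4], where the objective is arbitrary and an oracle supplies improvements. Here it occurs for plain function evaluation under a local-global hypothesis.

Section 2 fixes notation. Section 3 describes an adversary, and Section 4 extends its answers to an $N$-RLG function. Sections 5 and 6 develop the subexponential algorithm, and Section 7 treats fixed dimension.

## 2 Hyperstructures and Large Substructures

Let $\mathcal P=\prod_{i=1}^d\mathcal P_i$, where $2\le|\mathcal P_i|\le k$, and put $n=\sum_i|\mathcal P_i|$. A *substructure* is a product of nonempty subsets of the $\mathcal P_i$. A *facet* of a substructure fixes one of its nonconstant coordinates. A *face of depth $t$* fixes $t$ coordinates of $\mathcal P$ and leaves the others free.

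The *line* $L_i(v)$ consists of the vertices that agree with $v$ outside coordinate $i$. Distinct vertices on a line are *neighbors*. A *local maximum* on a substructure is a vertex with no better neighbor there. All functions below are injective and real-valued.

**Definition 2.1 ($N$-RLG)** *Let $N\le|\mathcal P|$. A function on $\mathcal P$ is* $N$-RLG *if, on every substructure with at least $N$ vertices, each local maximum is global.* □

A substructure with fewer than four vertices lies on a line, so $4$-RLG means RLG.

**Definition 2.2 (Volume)** *For $v\in X\subseteq\mathcal P$, put*
$$\operatorname{vol}_X(v)=\prod_{i=1}^d|L_i(v)\cap X|.$$
*Given $f$, the* rank *$\rho_i(v)$ is the number of $u\in L_i(v)$ with $f(u)\le f(v)$. The $i$th coordinates of these vertices form the $i$th factor of a substructure $B_f(v)$. Call $v$* heavy *for $f$ if $|B_f(v)|\ge N$, and* light *otherwise.* □

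Thus $|B_f(v)|=\prod_i\rho_i(v)$ is the volume of $v$ in $\{u:f(u)\le f(v)\}$. A vertex $v\in S$ is a local maximum on $S$ exactly when $S\subseteq B_f(v)$.

**Lemma 2.3**

(a) *If $f$ is $N$-RLG, a heavy local maximum on a substructure of any size is the maximum there.*

(b) *Let $g$ be RLG. If every vertex $v$ either has $B_f(v)=B_g(v)$ or is light for both functions, then $f$ is $N$-RLG.*

(c) *If $f$ is $N$-RLG, the number of light vertices equals the number of integer vectors $a$ with $1\le a_i\le|\mathcal P_i|$ and $\prod_i a_i<N$.*

**Proof.** (a) Apply Definition 2.1 to $B_f(v)$.

(b) On a substructure with at least $N$ vertices, all local maxima are heavy. Hence $f$ and $g$ have the same local maxima there. There is only one for $g$, so there is only one for $f$, and it must be global.

(c) We use the standard count of rank vectors; compare [5]. Let $h(b)$ be the number of vertices with rank vector $b$. If $\prod_i a_i\ge N$, each substructure with side lengths $a$ has exactly one local maximum. Therefore
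$$\prod_i\binom{|\mathcal P_i|}{a_i}=\sum_{b\ge a}h(b)\prod_i\binom{b_i-1}{a_i-1}.$$
This triangular system determines $h$ on the vectors with product at least $N$. Since $\sum_{b=a}^{m}\binom{b-1}{a-1}=\binom ma$, its solution is $h=1$. Now take complements. □

The next lemma is an instance of Han's inequality [7].

**Lemma 2.4** *For nonempty $X\subseteq\mathcal P$, we have $\sum_{v\in X}\ln\operatorname{vol}_X(v)\le|X|\ln|X|$.*

**Proof.** Let $V$ be uniform on $X$. The entropy of $V_i$ given all other coordinates is the mean of $\ln|L_i(V)\cap X|$. It is at most the entropy of $V_i$ given $V_1,\ldots,V_{i-1}$, and these latter entropies sum to $\ln|X|$. □

## 3 An Adversary for Deterministic Algorithms

In this section and the next, fix $3\le N\le|\mathcal P|$ and put
$$\lambda=\ln N>1,\qquad q=\left\lfloor\frac{N}{8k\lambda}\right\rfloor.$$
The global maximum is heavy. The adversary will keep the first $q$ evaluated vertices light. To do so, it must assign a value to a vertex before too many of that vertex's neighbors receive smaller values. The following closure operation, in the spirit of Hrushovski's closures under density conditions [9], tells it when.

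**Definition 3.1 (Core)** *For $Q\subseteq\mathcal P$, a* $Q$-core *is a set $X\supseteq Q$ such that $|X|\le N/3$ and $\operatorname{vol}_X(v)\ge N$ for all $v\in X\setminus Q$.* □

**Lemma 3.2** *Every $Q$ with $|Q|\le q$ has a core $C(Q)$ containing all other $Q$-cores. If $Q\subseteq Q'$ and $|Q'|\le q$, then $C(Q)\subseteq C(Q')$. Moreover, the vertices of $C(Q')\setminus C(Q)$ can be added to $C(Q)$ one at a time, so that each has volume less than $N$ just after it is added.*

**Proof.** A nonempty $Q$-core $X$ has $\ln|X|\le\lambda-1$. Lemma 2.4 gives
$$\lambda(|X|-|Q|)\le(\lambda-1)|X|,$$
and hence $|X|\le\lambda|Q|\le N/16$. The union of two $Q$-cores therefore has size at most $N/8$. Volumes do not decrease when a set grows, so the union is again a $Q$-core. Since $Q$ is itself a $Q$-core, $C(Q)$ exists. In the same way, $C(Q)\cup Q'$ is a $Q'$-core, which proves the inclusion.

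Now let $C(Q)\subsetneq X\subseteq C(Q')$. Then $X$ is not a $Q$-core, so some $v\in X\setminus Q$ has $\operatorname{vol}_X(v)<N$. This vertex is outside $C(Q)$, because the vertices of $C(Q)\setminus Q$ have volume at least $N$ already in $C(Q)$. Starting from $C(Q')$, remove such vertices until $C(Q)$ is reached, and reverse the order. □

**The Adversary** maintains a list of the vertices of $C(Q)$, where $Q$ is the set evaluated so far. Initially both are empty. When the algorithm evaluates $v$, the adversary adds $v$ to $Q$ and extends the list by Lemma 3.2. It answers with the position of $v$ in the list. For $q$ evaluations, this preserves the following invariant.

$$\text{Each listed vertex has volume less than $N$ in the prefix ending with it.}\tag{1}$$

## 4 Extending the Answers

We must now fit the answers into an $N$-RLG function. The set $Q$, of size at most $q$, is arbitrary. We construct an RLG-function $g$ together with a second ordering of the vertices. The second ordering moves $Q$ into a core at the bottom, and changes comparisons between neighbors only at light vertices.

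Consider the tree whose nodes at depth $t$ are the faces fixing the first $t$ coordinates. We will number the children of every node by $1,2,\ldots$. A node $F$ then has an *address* $(a_1,\ldots,a_t)$, and we put $A(F)=\prod_{i\le t}a_i$. Let $g$ order the vertices lexicographically by address.

For any numbering, $g$ is RLG. Indeed, suppose $g(u)>g(v)$, and let $i$ be the first coordinate where they differ. Then replacing $v_i$ by $u_i$ improves $v$. Also, the rank vector of $v$ under $g$ is its address, so $|B_g(v)|=A(\{v\})$. Such functions are the grid version of decomposable orientations; see [15].

**The Construction** starts with $R=\mathcal P$ and deletes vertices from $R$. Those deleted earlier will receive larger values. Children are processed in decreasing order of their numbers, and a call on $F$ deletes vertices only from $F$.

Consequently, during the call on a node $F$ with address $(a_1,\ldots,a_t)$, every $v\in R\cap F$ satisfies
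$$|L_i(v)\cap R|=a_i+e_i(v)\qquad(i\le t).\tag{2}$$
Here $e_i(v)$ counts the undeleted neighbors of $v$ in the higher-numbered siblings of its ancestor at depth $i$. This number is known when the call on that ancestor begins, and is constant throughout that call. Define weights
$$c_t(v)=\lambda\cdot\mathbf 1[v\in Q]+\sum_{i\le t}\frac{e_i(v)}{a_i},\qquad W(F)=\sum_{v\in F}c_t(v).$$
We number children by decreasing weight, as in the halving method of online learning [11].

```
Algorithm 1: Construction of the Two Orderings
CLEAR(node F of depth t)
(1)  if t = d
(2)     if W(F) = 0, delete the vertex of F from R
(3)  else
(4)     number the children F_1, ..., F_κ so that w_1 ≥ ... ≥ w_κ,
           where w_j is the sum of c_t over F_j
(5)     for j = κ down to 1: CLEAR(F_j)
(6)  while some v in (R ∩ F) \ Q has vol_R(v) < N
(7)     delete v from R
```

**Analysis.** A vertex that survives a call adds weight to its neighbors, which may cause them to survive too. The next lemma controls this cascade. Put $K=\ln(8k)$, and note that $K>e$ and $K>1+\ln k$.

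**Lemma 4.1** *Suppose that a call on $F$ begins with*
$$A(F)W(F)\le N/(8k).\tag{3}$$
*Then (3) holds for every descendant of $F$, and at most $W(F)/K$ vertices of $F$ survive the call.*

**Proof.** We use induction on the height of $F$. Write $A=A(F)$ and $W=W(F)$, and let $Y$ be the set of survivors. We first establish the assertion about descendants and the weaker bound $|Y|\le W$.

Let $F=\{v\}$ be a leaf. The bound is clear if $W=0$ or $W\ge1$. If $0<W<1$, then $v\notin Q$ and some $e_i(v)$ is positive. Hence $W\ge1/k$, and (3) gives $A\le N/8$. By (2),
$$\operatorname{vol}_R(v)\le Ae^{W}<N,$$
so line 7 deletes $v$.

Now let $F$ be an inner node. Let $\sigma_j$ be the number of survivors in $F_{j+1},\ldots,F_\kappa$ when the call on $F_j$ begins. Each has exactly one neighbor in $F_j$, so
$$W(F_j)=w_j+\sigma_j/j.$$
We show that $W(F_j)\le W/j$ for $j=\kappa,\ldots,1$. Since $A(F_j)=jA$, this gives (3) for $F_j$ and lets us apply the induction hypothesis to it.

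Suppose the inequality holds for all $l>j$. Then $\sigma_\kappa=0$, and for $l>j$,
$$\sigma_{l-1}\le\sigma_l+\frac{W(F_l)}K=\Bigl(1+\frac1{Kl}\Bigr)\sigma_l+\frac{w_l}K.$$
As $\prod_{l=2}^{\kappa}(1+1/(Kl))\le e^{(\ln k)/K}\le e<K$, it follows that $\sigma_j\le\sum_{l>j}w_l$. The ordering in line 4 now gives
$$jW(F_j)\le jw_j+\sum_{l>j}w_l\le W,$$
as required. Summing over the children,
$$|Y|\le\sum_{j=1}^{\kappa}\frac{W}{jK}\le\frac{1+\ln k}{K}\,W\le W.$$

It remains to improve this bound, for leaves and inner nodes alike. Assume $Y\ne\emptyset$. Every $v\in Y$ satisfies
$$\lambda\le\ln A+\ln\operatorname{vol}_Y(v)+c_t(v).\tag{4}$$
For $v\in Q$ this holds because $c_t(v)\ge\lambda$. For other $v$, termination of the loop and (2) give
$$N\le\operatorname{vol}_R(v)=\operatorname{vol}_Y(v)\prod_{i\le t}(a_i+e_i(v))\le\operatorname{vol}_Y(v)\,A\,e^{c_t(v)}.$$
Sum (4) over $Y$ and apply Lemma 2.4 to obtain
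$$|Y|\ln\frac{N}{A|Y|}\le W.$$
Since $A|Y|\le AW\le N/(8k)$, the logarithm is at least $K$. □

**Theorem 4.2** *Let $\mathcal P$ be a hyperstructure whose factors have between $2$ and $k$ elements, and let $3\le N\le|\mathcal P|$. Every deterministic algorithm that maximizes all injective $N$-RLG functions on $\mathcal P$ makes at least*
$$\left\lfloor\frac{N}{8k\ln N}\right\rfloor$$
*evaluations on one of them.*

**Proof.** Suppose an algorithm always uses fewer than $q$ evaluations. Modify it to evaluate its output, so that it always evaluates the maximum within $q$ evaluations. Run it against the adversary for at most $q$ evaluations, and let $Q$ be the set evaluated.

Call CLEAR$(\mathcal P)$. Condition (3) holds because $A(\mathcal P)=1$ and $W(\mathcal P)=\lambda|Q|$. The final set $X$ of survivors contains $Q$, and has size at most $N/3$ by Lemma 4.1. By line 6 it is a $Q$-core, so $X\subseteq C(Q)$.

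On $X$, let $f$ be the position in the adversary's list. Give the deleted vertices values above $|C(Q)|$, strictly decreasing in the order of deletion. Then $f$ is injective and agrees with all answers. For a deleted vertex $v$, the set $\{u:f(u)\le f(v)\}$ is $R$ just before its deletion.

If $v$ is deleted in line 2, all $e_i(v)$ vanish, so $B_f(v)=B_g(v)$. Every other vertex has leaf weight at least $1/k$. By (3) it has $A(\{v\})\le N/8$, so it is light for $g$. It is also light for $f$: by line 6 if it was deleted, and by (1) if it belongs to $X$.

Lemma 2.3(b) shows that $f$ is $N$-RLG. All evaluated vertices are light, so none is the maximum. This is a contradiction. □

The exemption cannot cost much more than this. Suppose $\mathcal P=\mathcal P'\times\mathcal P''$ with $|\mathcal P''|=N$, and let $f$ be $N$-RLG. Then $x\mapsto\max_y f(x,y)$ is RLG on $\mathcal P'$, since a local maximum on $S$ lifts to a local maximum of $f$ on $S\times\mathcal P''$. Any RLG algorithm therefore handles $f$ with an overhead of $N$. In particular, a lower bound $N\varphi$ for $N$-RLG functions on $\mathcal P$ would give the lower bound $\varphi$ for RLG-functions on $\mathcal P'$.

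The following sections avoid this overhead by randomization.

## 5 Guarded Matoušek–Sharir–Welzl-Style Algorithm

From now on, $\mathcal P=\{1,\ldots,k\}^d$ and $n=kd$. We add a guard to the MSW-style algorithm of [3, 14]. At each new vertex it evaluates all neighbors in $\mathcal P$, and stops if the vertex is light.

```
Algorithm 2: Guarded MSW-Style Algorithm
GUARDED(substructure S, vertex v in S)
(1)  if v is light, end all calls of GUARDED and report v
(2)  if S = {v}, return v
(3)  choose uniformly a facet F of S not containing v
(4)  v* ← GUARDED(S \ F, v)
(5)  if the neighbor u of v* in F is better than v*
(6)     return GUARDED(F, u)
(7)  return v*
```

**Lemma 5.1** *On an $N$-RLG function, Algorithm 2 returns the maximum on $S$, or reports a light vertex of $S$ at least as good as $v$. It makes $n\,2^{O(\sqrt{d\log k})}$ evaluations in expectation.*

An exponent of this form for acyclic unique sink orientations of grids is due to Zwick, as reported in [8]. We include a proof because our hypothesis is weaker.

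**Proof.** The visited vertices have increasing values. If the guard never applies, they are all heavy. By induction, $v^*$ is then the maximum on $S\setminus F$. If $u$ is better, the maximum on $S$ lies in $F$. Otherwise $v^*$ is that maximum, by Lemma 2.3(a).

Let $m$ count the facets of $S$ not containing $v$. Let the *hidden dimension* $h$ count the coordinates that are nonconstant on $\{x\in S:f(x)\ge f(v)\}$. Then $h\le m$. Write $T(h,m)$ for the largest expected number of visited vertices when these parameters are at most $h$ and $m$.

Line 6 is reached only if $F$ contains the maximum on $S$. At most $h$ of the $m$ facets do so, in distinct coordinates counted by $h$. Order them by increasing maximum value on $S\setminus F$. If the $l$th is chosen, then $u$ and all better vertices of $S$ lie in each of the first $l$. Hence $T(h,0)=1$ and
$$T(h,m)\le T(h,m-1)+\frac1m\sum_{l=1}^{h}T(h-l,m-1).$$

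Put $\delta_m=\max\{(m+1)^{-1/2},\sqrt{(\ln k)/d}\}$ and
$$\beta_m=\sum_{j=1}^m\Bigl(\frac1{j\delta_{j-1}}+j(\delta_{j-1}-\delta_j)\Bigr).$$
We claim that $T(h,m)\le e^{\delta_mh+\beta_m}$. It suffices to consider $h\le m$. By induction and $\sum_{l\ge1}e^{-\delta l}\le1/\delta$,
$$T(h,m)\le e^{\delta_{m-1}h+\beta_{m-1}}\Bigl(1+\frac1{m\delta_{m-1}}\Bigr)\le e^{\delta_mh+\beta_m}.$$

Splitting at $j=d$, the first terms in $\beta_n$ sum to at most $2\sqrt d+\sqrt{d\ln k}$. The second terms are at most $1/(2\sqrt j)$ and vanish for $j\ge2d$. Thus $T(d,n)\le\exp(2\sqrt{d\ln k}+4\sqrt d)$. Each visited vertex costs at most $n$ evaluations. □

## 6 Kalai-Style Algorithm

Take $N=k^{d/10}$, which also covers all smaller $N$. A light vertex has many better neighbors, so it supplies starting points in many facets. We choose among these facets at random, following Kalai [10] and the use of opposite pairs of facets in [8]. The new point is that repeated choices lead to a face unlikely to contain any light vertex.

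Put $D=\lfloor3d/4\rfloor$ and $b=k-\lfloor\sqrt k\rfloor+1$. Then $b\ge k/2$ and $b\ge k^{3/4}$. The second inequality is immediate for $k=2,3$. For $k\ge4$, put $x=k^{1/4}$ and use $x^4-x^3-x^2+1=(x-1)(x^3-x-1)\ge0$.

```
Algorithm 3: Kalai-Style Algorithm
SEARCH(face F of depth t, vertex v in F)
(1)  run GUARDED(F, v); if it returns a maximum, return it
(2)  let u be the light vertex reported
(3)  if t = D, end all calls of SEARCH and fail
(4)  take a set J of ⌈d/20⌉ free coordinates i with ρ_i(u) ≤ √k
(5)  choose uniformly i in J and one of the b best vertices w of L_i(u)
(6)  v* ← SEARCH(G, w), where G = {x in F : x_i = w_i}
(7)  if v* has a better neighbor u' in F, return SEARCH(F, u')
(8)  return v*
```

Line 4 is possible: more than $d/4$ coordinates are free, and a light vertex has fewer than $d/5$ ranks above $\sqrt k$. Every choice in line 5 has $f(w)\ge f(u)$.

Each recursive call increases the depth or improves the initial vertex, so the algorithm terminates. Every face used has at least $k^{d/4}\ge N$ vertices. A returned local maximum is therefore the maximum on its face.

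**Theorem 6.1** *There is an absolute constant $d_0$ with the following property. For $d\ge d_0$, $k\ge2$, and $N\le k^{d/10}$, an injective $N$-RLG function on $\{1,\ldots,k\}^d$ can be maximized, without error, using $n\,2^{O(\sqrt{d\log k})}$ evaluations in expectation.*

**Proof.** For a call SEARCH$(F,v)$, let $m\le n$ count the facets of $F$ containing a vertex at least as good as $v$. Line 5 chooses uniformly among $p=b|J|\ge n/40$ such facets. The call in line 6 has parameter at most $m$. Order the $p$ candidates by increasing maximum value. If the $l$th is chosen, the call in line 7 has parameter at most $m-l$.

Put $\theta=80\sqrt d/n$ and $\eta=1/(2\sqrt d)$, and define
$$\Psi(j,m)=(1-\eta)^{-(j+1)}e^{\theta m}\qquad(j\ge-1).$$
Since $p^{-1}\sum_{l\ge1}e^{-\theta l}\le1/(p\theta)\le\eta$, we have
$$\Psi(j-1,m)+\frac1p\sum_{l\ge1}\Psi(j,m-l)\le\Psi(j,m).\tag{5}$$

Consider the calls of SEARCH generated by a call at depth $t$, including that call. For $j\ge0$ we claim:

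(i) the expected number at depth $t+j$ is at most $\Psi(j,m)$;

(ii) for each fixed vertex $x$, the expected number at depth $t+j$ whose face contains $x$ is at most $b^{-j}\Psi(j,m)$.

Both follow from (5), by induction on $j$ and then on $m$. The sum in (5) accounts for line 7. The first term accounts for the call itself when $j=0$, and for line 6 when $j>0$. For (ii), note that given $u$ and $i$, at most one of the $b$ choices of $w$ has $x\in G$. This supplies the extra factor $1/b$ in line 6.

For $j\le D$ we have $\Psi(j,n)\le e^{81\sqrt d}$. By (i) and Lemma 5.1, one run from $\mathcal P$ has the stated expected cost.

To bound the probability of failure, we count light vertices. We have $\sum_{a=1}^ka^{-2}\le k^{1/3}$, by direct calculation for $k\le4$ and by $\pi^2/6<5^{1/3}$ otherwise. Lemma 2.3(c) bounds the number of light vertices by
$$\sum_{a\in\{1,\ldots,k\}^d}\Bigl(\frac{N}{\prod_i a_i}\Bigr)^2\le N^2k^{d/3}=k^{8d/15}.$$
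Failure requires a call at depth $D$ whose face contains one of them. By (ii), its probability is at most
$$k^{8d/15}\,b^{-D}e^{81\sqrt d}\le k^{3/4-7d/240}\,e^{81\sqrt d}.$$
For large $d$ this is at most $1/2$, uniformly in $k\ge2$. Repeating until success at most doubles the expected cost. □

## 7 Fixed Dimension

In fixed dimension, $N$ can be close to $|\mathcal P|$. We use the LP-type problems of Sharir and Welzl [16].

Such a problem assigns values $w(G)$ to the subsets of an $n$-element set of constraints. The values are monotone under inclusion. If $G\subseteq G'$ and $w(G)=w(G')$, adding a constraint increases either both values or neither. A *basis* is a set whose proper subsets all have smaller values. If all bases have size at most a constant $d$, an optimal basis can be found from an initial one with $O(n)$ expected violation tests and basis computations [14, 16]. Each of these involves at most $d+1$ constraints.

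**Proposition 7.1** *Fix $d$ and $0<\varepsilon<1$. For $N\le k^{(1-\varepsilon)d}$, an injective $N$-RLG function on $\{1,\ldots,k\}^d$ can be maximized, without error, using $O(n)$ evaluations in expectation.*

**Proof.** In each coordinate $i$, form a set $T_i$ from $s=\lceil2d/\varepsilon\rceil$ independent uniform samples. On a given line in direction $i$, all sampled vertices have rank below $k^{1-\varepsilon}$ with probability at most $k^{-2d}$. There are $dk^{d-1}$ lines. Thus, with probability at least $1/2$, this happens on no line. In that event, every local maximum on a substructure containing $\prod_iT_i$ is heavy.

Take the $n$ pairs (coordinate, element) as constraints. Let $w(G)$ be the maximum of $f$ on the substructure obtained by adding the elements of $G$ to the sets $T_i$. This is monotone, and equal values have the same maximizer. By Lemma 2.3(a), a constraint increases $w(G)$ exactly when it supplies a better neighbor of that maximizer. Hence $w$ is LP-type. Its bases have at most $d$ elements, and the empty set is a basis. Each primitive operation needs at most $(s+d+1)^d=O(1)$ evaluations.

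Stop the LP-type algorithm after twice its expected bound. Accept its vertex only if it is a local, and hence global, maximum on $\mathcal P$. An attempt costs $O(n)$ evaluations and succeeds with probability at least $1/4$. Repeat with new samples until success. □

Together with Theorem 4.2, this gives a polynomial gap already for $d=3$ and any $\varepsilon<1/3$.

## 8 Conclusions

For injective functions on $\{1,\ldots,k\}^d$, randomized subexponential maximization does not need the local-global property on substructures with fewer than $k^{d/10}$ vertices. Deterministic algorithms pay for an exemption of size $N$ almost in full. On the hypercube, any deterministic algorithm with $2^{O(\sqrt d)}$ evaluations must therefore rely on the property on faces of dimension $O(\sqrt d)$.

The constant $1/10$ has not been optimized. Some restriction is necessary, by Aldous's bound for $N=2^d$. The lower bound applies equally to the larger classes with ties and partially ordered values allowed in [3]. Theorem 6.1 uses injectivity to count the light vertices, and we do not know whether it holds with ties.
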